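# A short proof of the truncation error formulas for hierarchies of discrete random structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a hierarchy of homogeneous normalized completely random measures whose common base measure is a Pitman–Yor process, with discount parameter in $[0,1)$ and diffuse baseline. Lijoi, Prünster and Rigon (2020) truncated the base measure, bounded the total variation error under the natural coupling, and computed the mean and variance of the bound. We give a short, self-contained proof of their theorem. The idea is to center the random mass before normalizing it. The first derivative of the relevant Laplace exponent then vanishes, and both moments can be read off without evaluating any integral. The argument also shows that the bound is an equality, and it recovers their formula for the correlation between groups.

**Keywords:** Bayesian nonparametrics; Hierarchical processes; Normalized random measures; Pitman–Yor process; Truncation error.

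## 1 Introduction

When data come from $d$ related populations, it is common to model them as partially exchangeable. Each population has its own random probability measure $\tilde p_l$, and information is shared through the joint prior of $(\tilde p_1,\dots,\tilde p_d)$. Hierarchical priors make the $\tilde p_l$'s conditionally independent and identically distributed (iid) around a discrete random base measure $\tilde p_0$. The leading example is the hierarchical Dirichlet process (HDP) of Teh et al. (2006). Camerlenghi et al. (2019) developed the theory for hierarchies of the normalized random measures with independent increments (NRMIs) of Regazzini et al. (2003).

For computation, such priors are often replaced by finite approximations. In the exchangeable case, truncation of stick-breaking series has been studied by Muliere and Tardella (1998), Ishwaran and James (2001) and Arbel et al. (2019), among others. Lijoi et al. (2020) treated homogeneous NRMIs $\tilde p_l$ centered on a Pitman–Yor process $\tilde p_0$ that is truncated at its $H$th atom. Their Theorem 1 bounds the total variation error for $\tilde p_l$ by the mass $R_{lH}$ of the discarded atoms, and gives the mean and variance of $R_{lH}$.

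The substantial part of that theorem is the variance, which involves an integral $\mathcal I(c,\rho)$ of the Laplace exponent. The original proof identifies the conditional law of $R_{lH}$ as a normalized infinitely divisible distribution (Favaro et al., 2011). It then takes as known the variance formula for NRMIs, which is Proposition 1 of James et al. (2006). A more general approach expresses the variance through the probability of a tie (Pitman, 2018; Franzolini et al., 2025). To arrive at $\mathcal I(c,\rho)$ in that way, one must also compute the tie probability from the Poisson process of jumps, as in Pitman (2003).

We prove the theorem, with the variance formula included, from the Laplace functional that defines the model. If $\tilde p=\tilde\mu/T$, with $T$ the total mass of $\tilde\mu$, and $t$ is the base probability of a set $A$, we work with $\tilde\mu(A)-tT$ in place of $\tilde\mu(A)$. This variable has mean zero under every exponential tilting in $T$. As a result, the first moment is the integral of zero, and the second is a multiple of the integral that defines $\mathcal I(c,\rho)$.

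The moment formulas are not new, and the two devices that we combine are classical. Writing $T^{-k}$ as a gamma integral is the standard way of computing moments of NRMIs; see James et al. (2006). Passing from a ratio $U/T$ to the difference $U-tT$ is used to obtain distribution functions by Breiman (1965), Regazzini et al. (2003) and Kevei and Mason (2012). Our contribution is the shortening obtained by using the second device inside the first, at the value of $t$ that cancels the linear term. We are not aware of an earlier derivation along these lines.

Section 2 recalls the definitions and states the one lemma that we need. Section 3 presents the hierarchical model, the truncation theorem and the correlation formula. All proofs are in the Appendix.

## 2 Preliminaries and background

### 2.1 Normalized random measures and the Pitman–Yor process

Let $\mathbb X$ be a Polish space with Borel $\sigma$-algebra $\mathscr X$. Fix $c>0$ and a measure $\rho$ on $\mathbb R^+=(0,\infty)$ such that $\int\min\{s,1\}\rho(\mathrm ds)<\infty$ and $\rho(\mathbb R^+)=\infty$. Set

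$$
\psi(u)=\int_{\mathbb R^+}(1-\mathrm e^{-us})\rho(\mathrm ds),\qquad
\tau_2(u)=\int_{\mathbb R^+}s^2\mathrm e^{-us}\rho(\mathrm ds),\qquad
\mathcal I(c,\rho)=c\int_{\mathbb R^+}u\,\mathrm e^{-c\psi(u)}\tau_2(u)\,\mathrm du .
$$

By dominated convergence, $\psi$ is twice differentiable on $\mathbb R^+$ and $\psi''=-\tau_2$.

**Definition 1.** *Let $P$ be a probability measure on $\mathbb X$, possibly with atoms. The homogeneous completely random measure $\tilde\mu\sim\mathrm{CRM}(c,\rho,P)$ is the random measure whose law is determined by*

$$
\mathbb E\exp\Big\{-\int_{\mathbb X} f\,\mathrm d\tilde\mu\Big\}=\exp\Big\{-c\int_{\mathbb X}\psi(f(x))\,P(\mathrm dx)\Big\}
\tag{1}
$$

*for all measurable $f\ge0$. The law of $\tilde p=\tilde\mu/\tilde\mu(\mathbb X)$ is denoted by $\mathrm{NRMI}(c,\rho,P)$.*

The two conditions on $\rho$ are exactly those under which $0<\tilde\mu(\mathbb X)<\infty$ almost surely, so they impose nothing beyond the existence of $\tilde p$. By (1), any given $P$-null set is almost surely $\tilde p$-null.

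**Definition 2** (Pitman and Yor, 1997)**.** *Let $\sigma_0\in[0,1)$, $c_0>-\sigma_0$, and let $P_0$ be a diffuse probability measure on $\mathbb X$. Take mutually independent variables $v_{0h}\sim\mathrm{Beta}(1-\sigma_0,c_0+h\sigma_0)$ and $\phi_h\sim P_0$, for $h\geq1$. The Pitman–Yor process $\tilde p_0\sim\mathrm{PY}(\sigma_0,c_0,P_0)$ is*

$$
\tilde p_0=\sum_{h\ge1}\pi_{0h}\delta_{\phi_h},\qquad \pi_{0h}=v_{0h}\prod_{j<h}(1-v_{0j}).
$$

*Setting $v_{0H}=1$ gives the truncated process $\mathrm{PY}_H(\sigma_0,c_0,P_0)$.*

The length of stick left after $H$ breaks is $R_{0H}=\prod_{h\le H}(1-v_{0h})$. Writing $(x)_k=x(x+1)\cdots(x+k-1)$, the moments of the beta distribution give

$$
\mathbb E(R_{0H}^k)=\mathcal R_k(H):=\prod_{h=1}^H\frac{(c_0+\sigma_0h)_k}{(c_0+\sigma_0(h-1)+1)_k},\qquad k=1,2,
\tag{2}
$$

with $\mathcal R_k(0)=1$. The $h$th factor of $\mathcal R_1(H)$ is $1-(1-\sigma_0)/(c_0+\sigma_0(h-1)+1)$, so $\mathcal R_1(H)\to0$. Hence $R_{0H}\downarrow0$ almost surely, the weights sum to one, and $R_{0H}=\sum_{h>H}\pi_{0h}$.

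### 2.2 Mean and variance of a NRMI

The following formulas are due to James et al. (2006). They are proved in Appendix A.1 by the centering argument.

**Lemma 1.** *Let $\tilde p\sim\mathrm{NRMI}(c,\rho,P)$, $A\in\mathscr X$ and $t=P(A)$. Then*

$$
\mathbb E(\tilde p(A))=t,\qquad \mathrm{Var}(\tilde p(A))=t(1-t)\,\mathcal I(c,\rho).
$$

Since $\mathcal I(c,\rho)$ does not depend on $P$, the case $t=1/2$ shows that $\mathcal I(c,\rho)\le1$.

**Remark 1.** To see what centering saves, apply the gamma integral to the raw moments instead. This gives

$$
\mathbb E(\tilde p(A))=tc\int_{\mathbb R^+}\psi'(u)\,\mathrm e^{-c\psi(u)}\mathrm du,\qquad
\mathbb E(\tilde p(A)^2)=t\,\mathcal I(c,\rho)+t^2c^2\int_{\mathbb R^+}u\,\psi'(u)^2\mathrm e^{-c\psi(u)}\mathrm du .
$$

The two integrals containing $\psi'$ must then be identified, by integration by parts or by a normalization argument, and the results recombined into a variance. After centering, neither integral appears. The jumps of $\tilde\mu$ and the probability of a tie are not needed either.

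## 3 Hierarchical NRMI-PY process

With parameters as in Definitions 1 and 2, the hierarchical NRMI-PY process is

$$
(\tilde p_l\mid\tilde p_0)\overset{\text{iid}}{\sim}\mathrm{NRMI}(c,\rho,\tilde p_0),\quad l=1,\dots,d,\qquad
\tilde p_0\sim\mathrm{PY}(\sigma_0,c_0,P_0).
\tag{3}
$$

As usual, conditioning on $\tilde p_0$ means conditioning on the sequence $(v_{0h},\phi_h)_{h\ge1}$. The $\phi_h$'s are almost surely distinct because $P_0$ is diffuse, and they carry all the mass of each $\tilde p_l$. Thus $\tilde p_l=\sum_{h\geq1}\pi_{lh}\delta_{\phi_h}$, where $\pi_{lh}=\tilde p_l(\{\phi_h\})$.

### 3.1 Error of the deterministic truncation

For an integer $H\ge1$, the truncated model is

$$
(\tilde p_l^H\mid\tilde p_0^H)\overset{\text{iid}}{\sim}\mathrm{NRMI}(c,\rho,\tilde p_0^H),\quad l=1,\dots,d,\qquad
\tilde p_0^H\sim\mathrm{PY}_H(\sigma_0,c_0,P_0).
\tag{4}
$$

An almost sure comparison of (3) and (4) requires a coupling. We use the one in the proof of Lijoi et al. (2020), which moves the discarded mass to the last retained atom:

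$$
\tilde p_l^H=\sum_{h=1}^H\pi_{lh}\delta_{\phi_h}+R_{lH}\delta_{\phi_H},\qquad
R_{lH}=\sum_{h>H}\pi_{lh},\qquad l=0,1,\dots,d.
\tag{5}
$$

**Theorem 1.** *Let $(\tilde p_0,\dots,\tilde p_d)$ follow (3) and let $H\geq1$. The measures in (5) follow (4). Moreover, for $l=1,\dots,d$,*

$$
d_{\mathrm{TV}}(\tilde p_l,\tilde p_l^H):=\sup_{A\in\mathscr X}|\tilde p_l(A)-\tilde p_l^H(A)|=R_{lH}\quad\text{almost surely},
\tag{6}
$$

*and*

$$
\mathbb E(R_{lH})=\mathcal R_1(H)=\prod_{h=1}^H\frac{c_0+\sigma_0h}{c_0+\sigma_0(h-1)+1},
\tag{7}
$$

$$
\mathrm{Var}(R_{lH})=\mathcal I(c,\rho)\mathcal R_1(H)+(1-\mathcal I(c,\rho))\mathcal R_2(H)-\mathcal R_1(H)^2 .
\tag{8}
$$

This is Theorem 1 of Lijoi et al. (2020), under the same assumptions, except that their statement has an inequality in (6). The equality is an elementary observation, and the tail mass plays the same role for exchangeable truncations (Arbel et al., 2019; Mena et al., 2026). It shows that (7) and (8) are the mean and variance of the distance itself.

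**Example 1** (Truncated HDP)**.** Take $\rho(\mathrm ds)=s^{-1}\mathrm e^{-s}\mathrm ds$ and $\sigma_0=0$. Then $\psi(u)=\log(1+u)$ and $\tau_2(u)=(1+u)^{-2}$, so $\mathcal I(c,\rho)=1/(1+c)$. Also $\mathcal R_k(H)=\{c_0/(c_0+k)\}^H$ for $k=1,2$. In particular, the expected distance under (5) is exactly $\{c_0/(c_0+1)\}^H$.

### 3.2 Dependence across groups

Lemma 1 also makes the second theorem of Lijoi et al. (2020) self-contained. Here we follow their variance decomposition, and add a telescoping identity from which the limit is immediate. This result is not used in the proof of Theorem 1.

**Theorem 2.** *Under (4), let $A\in\mathscr X$ satisfy $0<P_0(A)<1$, and let $l\ne l'$ belong to $\{1,\dots,d\}$. Then*

$$
\mathrm{Corr}\big(\tilde p_l^H(A),\tilde p_{l'}^H(A)\big)=\frac{\mathcal I_0}{\mathcal I(c,\rho)+\mathcal I_0\,(1-\mathcal I(c,\rho))},
$$

*where $\mathcal I_0=\mathcal I_0(\sigma_0,c_0,H)$ is given by*

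$$
\mathcal I_0=\sum_{h=1}^{H-1}\frac{(1-\sigma_0)_2}{(1+c_0+(h-1)\sigma_0)_2}\,\mathcal R_2(h-1)+\mathcal R_2(H-1)
\tag{9}
$$

*or, equivalently, by*

$$
\mathcal I_0=\frac{1-\sigma_0}{1+c_0}+\frac{c_0+H\sigma_0}{1+c_0+(H-1)\sigma_0}\,\mathcal R_2(H-1).
\tag{10}
$$

*In particular, $\mathcal I_0\to(1-\sigma_0)/(1+c_0)$ as $H\to\infty$.*

## References

Arbel, J., De Blasi, P., and Prünster, I. (2019). Stochastic approximations to the Pitman–Yor process. *Bayesian Analysis*, 14(4):1201–1219.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications*, 10(2):323–331.

Camerlenghi, F., Lijoi, A., Orbanz, P., and Prünster, I. (2019). Distribution theory for hierarchical processes. *The Annals of Statistics*, 47(1):67–92.

Favaro, S., Hadjicharalambous, G., and Prünster, I. (2011). On a class of distributions on the simplex. *Journal of Statistical Planning and Inference*, 141(9):2987–3004.

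Franzolini, B., Lijoi, A., Prünster, I., and Rebaudo, G. (2025). Multivariate species sampling models. arXiv:2503.24004.

Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *Journal of the American Statistical Association*, 96(453):161–173.

James, L. F., Lijoi, A., and Prünster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scandinavian Journal of Statistics*, 33(1):105–120.

Kevei, P. and Mason, D. M. (2012). Randomly weighted self-normalized Lévy processes. arXiv:1210.2411.

Lijoi, A., Prünster, I., and Rigon, T. (2020). Sampling hierarchies of discrete random structures. *Statistics and Computing*, 30(6):1591–1607.

Mena, R. H., Merkatas, C., Nicoleris, T., and Rodríguez, C. E. (2026). Exact two-stage finite-mixture representations for species sampling processes. arXiv:2512.24414.

Muliere, P. and Tardella, L. (1998). Approximating distributions of random functionals of Ferguson–Dirichlet priors. *Canadian Journal of Statistics*, 26(2):283–297.

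Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*, IMS Lecture Notes–Monograph Series, 40:1–34.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *The Annals of Probability*, 25(2):855–900.

Regazzini, E., Lijoi, A., and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *The Annals of Statistics*, 31(2):560–585.

Teh, Y. W., Jordan, M. I., Beal, M. J., and Blei, D. M. (2006). Hierarchical Dirichlet processes. *Journal of the American Statistical Association*, 101(476):1566–1581.

## A Appendix

### A.1 Proof of Lemma 1

Let $T=\tilde\mu(\mathbb X)$ and $Z=\tilde\mu(A)-tT$, so that $\tilde p(A)-t=Z/T$ and $|Z|\le T$. For $u>0$ and $|\lambda|<u$, the function $f=u+\lambda(\mathbf 1_A-t)$ is positive, and (1) gives

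$$
\mathbb E\big(\mathrm e^{-uT-\lambda Z}\big)=\mathrm e^{-cg(\lambda)},\qquad
g(\lambda)=t\,\psi\big(u+\lambda(1-t)\big)+(1-t)\,\psi(u-\lambda t).
$$

Here $g(0)=\psi(u)$, $g'(0)=0$ and $g''(0)=-t(1-t)\tau_2(u)$. Differentiating once and twice at $\lambda=0$ yields

$$
\mathbb E\big(Z\mathrm e^{-uT}\big)=0,\qquad
\mathbb E\big(Z^2\mathrm e^{-uT}\big)=t(1-t)\,c\,\mathrm e^{-c\psi(u)}\tau_2(u).
$$

Differentiation under the expectation is allowed because, for $|\lambda|\le u/2$, the $k$th derivative is dominated by the bounded variable $T^k\mathrm e^{-uT/2}$.

Integrate the first identity against $\mathrm du$ and the second against $u\,\mathrm du$. For $k=1,2$ we have $\int_{\mathbb R^+}u^{k-1}\mathrm e^{-uT}\mathrm du=T^{-k}$, and Fubini's theorem applies since $|Z/T|\le1$. The result is

$$
\mathbb E(Z/T)=0,\qquad \mathbb E\big((Z/T)^2\big)=t(1-t)\,\mathcal I(c,\rho). \qquad\square
$$

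### A.2 Proof of Theorem 1

Let $B=\{\phi_h:h>H\}$. Given $\tilde p_0$, this is a fixed set, and $\tilde p_l(B)=R_{lH}$ for $l=0,\dots,d$.

*The coupling.* Let $m:\mathbb X\to\mathbb X$ send $B$ to $\phi_H$ and fix every other point, so that (5) reads $\tilde p_l^H=\tilde p_l\circ m^{-1}$. For $l=0$ this amounts to setting $v_{0H}=1$. Replacing $f$ by $f\circ m$ in (1) shows that the image under $m$ of a $\mathrm{CRM}(c,\rho,\tilde p_0)$ is a $\mathrm{CRM}(c,\rho,\tilde p_0^H)$, and taking images preserves total mass. Hence, given $\tilde p_0$, the measures $\tilde p_1^H,\dots,\tilde p_d^H$ are iid $\mathrm{NRMI}(c,\rho,\tilde p_0^H)$. This law depends only on $\tilde p_0^H$, which proves (4).

*The distance.* For every $A\in\mathscr X$,

$$
\tilde p_l(A)-\tilde p_l^H(A)=\tilde p_l(A\cap B)-R_{lH}\delta_{\phi_H}(A).
$$

Both terms on the right lie in $[0,R_{lH}]$, and their difference is $R_{lH}$ when $A=B$. This proves (6).

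*The moments.* Lemma 1, applied conditionally on $\tilde p_0$ to the set $B$, gives

$$
\mathbb E(R_{lH}\mid\tilde p_0)=R_{0H},\qquad
\mathrm{Var}(R_{lH}\mid\tilde p_0)=\mathcal I(c,\rho)\,R_{0H}(1-R_{0H}).
$$

By (2), it follows that $\mathbb E(R_{lH})=\mathcal R_1(H)$ and

$$
\mathrm{Var}(R_{lH})=\mathcal I(c,\rho)\{\mathcal R_1(H)-\mathcal R_2(H)\}+\mathcal R_2(H)-\mathcal R_1(H)^2 .
$$

These are (7) and (8). $\square$

### A.3 Proof of Theorem 2

Put $a=P_0(A)$ and $q=\tilde p_0^H(A)$, and let $w_1,\dots,w_H$ be the weights of $\tilde p_0^H$. Then $q-a=\sum_{h\le H} w_h\{\mathbf 1_A(\phi_h)-a\}$, where the terms in braces are iid, centered and independent of the weights. Therefore $\mathbb E(q)=a$ and $\mathrm{Var}(q)=a(1-a)\sum_{h\le H}\mathbb E(w_h^2)$.

By (2), $\mathbb E(w_h^2)=\mathbb E(v_{0h}^2)\mathcal R_2(h-1)$ for $h<H$, and $\mathbb E(w_H^2)=\mathcal R_2(H-1)$. So $\sum_{h\le H}\mathbb E(w_h^2)$ is the quantity $\mathcal I_0$ in (9). Conditional independence and Lemma 1 now give

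$$
\mathrm{Cov}\big(\tilde p_l^H(A),\tilde p_{l'}^H(A)\big)=\mathrm{Var}(q)=a(1-a)\,\mathcal I_0,
$$

$$
\mathrm{Var}\big(\tilde p_l^H(A)\big)=\mathcal I(c,\rho)\,\mathbb E\{q(1-q)\}+\mathrm{Var}(q)=a(1-a)\{\mathcal I(c,\rho)(1-\mathcal I_0)+\mathcal I_0\}.
$$

The variance is the same for $l'$, so the ratio of these two expressions is the stated correlation.

To obtain (10), set $b_h=1+c_0+(h-1)\sigma_0$ and $r_h=(1-\sigma_0)\mathcal R_2(h-1)/b_h$. Since $\mathcal R_2(h)=\mathcal R_2(h-1)\,(b_{h+1}-1)b_{h+1}/(b_h)_2$ and $b_{h+1}=b_h+\sigma_0$,

$$
r_h-r_{h+1}=\frac{(1-\sigma_0)(2-\sigma_0)}{(b_h)_2}\,\mathcal R_2(h-1).
$$

This is the $h$th summand in (9). Hence $\mathcal I_0=r_1-r_H+\mathcal R_2(H-1)$, which is (10). The last term of (10) lies between $0$ and $\mathcal R_2(H-1)\le\mathcal R_1(H-1)$, so it vanishes as $H\to\infty$. $\square$
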